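# A MAXIMUM PRINCIPLE FOR SEMIGROUP IDENTIFICATION IN FEW-STEP GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few-step generative models are often trained to make one jump agree with two jumps of half the length. The central theoretical result of Semigroup Riemannian Transport Flow (SRTF) says that this midpoint law, with the correct velocity at zero horizon, determines the finite-horizon velocity and identifies the coefficients of a field that is affine in the horizon. Its uniqueness proof refines a jump dyadically, invokes the convergence of Euler's method, and then removes a winding ambiguity on the torus. We replace these steps by a **maximum principle on a single flow line**. Choose the interval on which an exponentially weighted error is largest and split it once: the inequality $1+x<e^x$ forces the error to be zero. The identity used for this split also gives the quadratic and cubic residual expansions in one calculation. All three parts of the result are proved at full strength.

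## 1 INTRODUCTION

A flow model generates a sample by integrating a velocity field $v_\star$ backward in time. A few-step model avoids the integration by predicting the average velocity along the flow line $\{z_\sigma\}$,

$$u_\star(z_t,r,t)=\frac1{t-r}\int_r^t v_\star(z_\sigma,\sigma)\,\mathrm d\sigma .\tag{1}$$

SRTF (Anonymous, 2027) trains a field $w$ for this purpose by imposing two conditions: $w=v_\star$ when $r=t$, and each jump equals its two half-jumps. Proposition 1 of that paper, *semigroup identification*, shows that these conditions select $u_\star$. Its authors name it as their central theoretical result, and it is the theorem we reprove.

The difficulty is that composition is assumed **only at the midpoint**. If every split were available, one could shrink one leg to zero and recover the differential equation. With midpoints alone, the existing arguments descend through all dyadic scales and control the error accumulated on the way.

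One split is enough if the interval is chosen well. Along a flow line, the error $w-u_\star$ on an interval of length $\tau$ is at most $1+L\tau/4$ times the larger of the errors on its halves, where $L$ is the Lipschitz constant of $w$. The weight $e^{-L\tau/2}$ more than absorbs this factor.

> **Maximum principle:** the weighted error cannot have a positive maximum on an interval of positive length.

On intervals of length zero the error vanishes by the boundary condition. Hence it vanishes everywhere.

**Contributions.** **(1)** A proof of midpoint uniqueness from the triangle inequality and the extreme value theorem. It uses no iterated composition, convergence theorem, Grönwall lemma or winding argument, and it needs the two conditions only on the flow segment in question. **(2)** A derivation of the rest of the proposition from the same identity, including the cubic residual coefficient, whose computation the SRTF paper does not display. For completeness we also recover that paper's sampler bound.

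## 2 RELATED WORK

**Composition at every split.** Guo et al. (2025) train average velocities with the composition law at arbitrary splits. Boffi et al. (2025) and Woo et al. (2026) characterize the exact flow by that law and the diagonal condition. Under this stronger hypothesis, differentiation and ODE uniqueness give a short proof; see, for example, Proposition B.5 of *Equilibrium Flow Maps* (2026). That proof does not apply to the midpoint law.

**Composition at the midpoint.** The midpoint objective is that of shortcut models (Frans et al., 2025). The analysis closest to ours is by Espinosa-Dice et al. (2025). They bound the Wasserstein error of a Lipschitz shortcut model by the error at its finest step plus a contribution from each doubling of the step. The midpoint case of our Lemma 1 is in substance the step-doubling estimate behind their bound, and we do not claim that estimate as new. Wei (2026) proves midpoint identification for Markov kernels by dyadic factorization. Uniqueness in the nonlinear sewing lemma (Bailleul, 2012; Brault & Lejay, 2018) is a closely related statement, proved by telescoping along finer and finer partitions.

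**Positioning.** Our contribution is to replace the passage through all scales by one extremal interval. The devices involved are classical. Comparing a chord with its halves is the bisection proof of the mean value inequality. Testing a midpoint inequality at a maximizer is a standard proof that continuous midpoint-convex functions are convex. Absorbing a Lipschitz constant into an exponential weight is due to Bielecki (1956). Our residual expansion is the calculation behind Richardson's error estimate (Hairer et al., 1993, Section II.4), with unequal steps.

## 3 SEMIGROUP IDENTIFICATION ON ONE FLOW LINE

**Setting.** Let $\mathcal M$ be a product of Euclidean spaces and flat tori, such as the crystal manifold of SRTF. We regard fields on $\mathcal M$ as fields on its cover $\mathbb R^d$ that are periodic in the torus coordinates, so that $\mathrm{Exp}_z(v)=z+v$. Smoothness is preserved. So are Lipschitz bounds, because the projection to $\mathcal M$ does not increase distances.

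Throughout, $v_\star$ is continuous and locally Lipschitz in the state, uniformly in time. This holds if $v_\star\in C^1$. A *flow segment* is a solution of $\dot z_\sigma=v_\star(z_\sigma,\sigma)$ in $\mathbb R^d$ on a compact interval $I\subseteq[0,1]$. Equation (1) defines $u_\star$ along every flow segment, with the value at $r=t$ given by the limit.

For $r<s<t$, write $\tau=t-r$ and $\xi=(t-s)/\tau$. The *semigroup residual* of a field $w$ is

$$\mathcal R[w](z_t,r,s,t)=\tau\big[w(z_t,r,t)-\xi\,w(z_t,s,t)-(1-\xi)\,w(\hat z_s,r,s)\big],\qquad \hat z_s=z_t-\xi\tau\,w(z_t,s,t).\tag{2}$$

The SRTF horizon loss is an expected weighted squared norm of $\mathcal R[w]/\tau$.

### 3.1 The chord error

For any field $w$ and any path $\{z_\sigma\}$ in $\mathbb R^d$, define the *chord error*

$$E(r,t)=w(z_t,r,t)-\frac{z_t-z_r}{t-r}.\tag{3}$$

On a flow segment the quotient equals $u_\star(z_t,r,t)$, so $E=w-u_\star$.

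**Lemma 1 (Splitting the chord error).** *For every field, every path and all $r<s<t$, we have $\hat z_s=z_s-\xi\tau E(s,t)$ and*

$$\mathcal R[w]/\tau=E(r,t)-\xi E(s,t)-(1-\xi)E(r,s)+\rho,\tag{4}$$

*where $\rho=(1-\xi)\big[w(z_s,r,s)-w(\hat z_s,r,s)\big]$. If $w(\cdot,r,s)$ is $L$-Lipschitz on a set containing $z_s$ and $\hat z_s$, then*

$$\|\rho\|\le L\,\xi(1-\xi)\,\tau\,\|E(s,t)\|.\tag{5}$$

### 3.2 Identification and sampling

The next statement contains Proposition 1 of the SRTF paper, including the additional claims in its Appendix C.3.

**Proposition 1 (Semigroup identification).** *Let $\{z_\sigma\}_{\sigma\in I}$ be any flow segment.*

***(i) Fixed point.*** *Along the segment, $\mathcal R[u_\star]=0$ at every split and $u_\star(z_t,t,t)=v_\star(z_t,t)$. Thus the horizon loss vanishes at $u_\star$, however states, times and splits are sampled.*

***(ii) Uniqueness.*** *Let $w$ be continuous and uniformly Lipschitz in its state. Suppose that*

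$$w(z_t,t,t)=v_\star(z_t,t)\quad(t\in I),\qquad \mathcal R[w]\big(z_t,r,\tfrac{r+t}2,t\big)=0\quad(r<t\text{ in }I).$$

*Then $w(z_t,r,t)=u_\star(z_t,r,t)$ for all $r\le t$ in $I$. In particular, if the two conditions hold throughout a region, then $w=u_\star$ along every flow segment in that region.*

***(iii) Coefficients.*** *Let $w(z,r,t)=a(z,t)+\tau b(z,t)$ with $a,b\in C^2$, and put $\mathrm D_t=\partial_t+a\cdot\nabla$. At every state,*

$$\mathcal R[w]=\xi(1-\xi)\,\tau^2\,(2b+\mathrm D_ta)+\mathcal O(\tau^3).\tag{6}$$

*Hence $\mathcal R[w]=\mathcal O(\tau^3)$ for one interior split, or equivalently for all of them, if and only if $b=-\frac12\mathrm D_ta$. If $a=v_\star\in C^3$, the choice $b=0$ leaves the quadratic term $\xi(1-\xi)\tau^2\mathrm D_tv_\star$. The only choice with no quadratic term is $b=-\frac12\mathrm D_tv_\star$. This pair $(a,b)$ consists of the first two Taylor coefficients of $u_\star$ in $\tau$, and for it*

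$$\mathcal R[w]=-\tfrac12\,\xi(1-\xi)\,\tau^3\,\mathrm D_t^2v_\star+\mathcal O(\tau^4).\tag{7}$$

*Coefficients are evaluated at the starting point $(z_t,t)$. The remainders are uniform in $\xi$ and over compact sets of starting points.*

Part (ii) carries the difficulty and is where the maximum principle is used. Parts (i) and (iii) are substitutions into (4).

The lemma allows any path, so it also applies to the exact field along the sampler's path. This gives Theorem 1 of the SRTF paper.

**Theorem 1 (Sampler error).** *Let $v_\star\in C^3$ and $h=1/K$. Starting from $z_1$, define $z_{s-h}=z_s-h\,w_\theta(z_s,s-h,s)$ for $s=1,1-h,\dots,h$. Let $\{\tilde z_\sigma\}_{\sigma\in[0,1]}$ be the flow segment with $\tilde z_1=z_1$. Suppose that the iterates, this segment, and the backward flow segments of length $h$ from $z_1,\dots,z_h$ lie in a region where $u_\star$ is $L$-Lipschitz in the state and $\|\mathrm D_t^2v_\star\|\le 6C$, with $\mathrm D_t=\partial_t+v_\star\cdot\nabla$. If $\|w_\theta-(v_\star-\frac\tau2\mathrm D_tv_\star)\|\le\epsilon$ uniformly, then*

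$$\|z_0-\tilde z_0\|\le e^{L}(\epsilon+Ch^2).$$

*The bound therefore also holds for the distance on $\mathcal M$, and in expectation over $z_1$.*

All proofs are in Appendix A.

## 4 WHY THE PROOF IS SIMPLER

Each route to midpoint uniqueness starts from a local estimate. Table 1 lists the work that remains after it.

Table 1: **From a local estimate to midpoint uniqueness.** The middle rows describe the cited techniques as they would be applied to Proposition 1 (ii).

| Route | Remaining steps |
|---|---|
| Euler convergence (SRTF) | Factor into $2^k$ jumps, prove consistency uniformly on compact sets of states, apply Euler convergence through discrete Grönwall, and exclude winding. |
| Telescoping (sewing lemma; Wei) | Factor into $2^k$ jumps, prove a stability bound for the flow, sum the propagated local errors, and let $k\to\infty$. |
| Step doubling (Espinosa-Dice et al.) | Bound the error uniformly at the finest scale, induct over scales, bound the product of the amplification factors, and let the finest scale tend to zero. |
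| **Maximum principle** | **Apply the estimate once, at a maximizer.** |

The saving is largest against the first two routes. Against step doubling, the local estimate is shared, and the saving is the induction, the product bound and the limit. Like step doubling, our proof uses the Lipschitz constant of $w$, which the SRTF statement assumes.

For the quadratic expansion (6) alone, our calculation is about as long as the original. Its advantage is that (7) follows from the same formula, with no second-order expansion of the fields at the displaced point $\hat z_s$. Part (i) and Theorem 1 already had short proofs, and ours are the usual arguments written in terms of $E$.

## 5 CONCLUSION

The midpoint law makes the chord error nearly an average of the errors on two shorter intervals. After exponential weighting, such an error cannot peak away from zero horizon, and this proves uniqueness. The same relation, applied to an error of order $\tau$ or $\tau^2$, gives the residual coefficients. As in the SRTF paper, these results describe the fields that satisfy the training conditions. They do not address whether optimization finds them.

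## REPRODUCIBILITY STATEMENT

No result of the SRTF paper or of the other references is assumed. The outside facts used are elementary calculus, including the extreme value and Taylor theorems, and local existence and uniqueness for ODEs. The last serves only to supply flow lines.

## A THEORY: PROOFS AND DERIVATIONS

### A.1 Lemma 1 (Splitting the chord error)

*Proof.* By (3), $\xi\tau\,w(z_t,s,t)=z_t-z_s+\xi\tau E(s,t)$. This gives the formula for $\hat z_s$, and hence (5). For (4), subtract

$$0=\frac{z_t-z_r}{t-r}-\xi\,\frac{z_t-z_s}{t-s}-(1-\xi)\,\frac{z_s-z_r}{s-r}$$

from the bracket in (2), then add and subtract $(1-\xi)\,w(z_s,r,s)$. □

### A.2 Proposition 1 (Semigroup identification)

*Proof.* **(i)** For $w=u_\star$ we have $E=0$. Hence $\hat z_s=z_s$, and every term on the right of (4) vanishes. Moreover,

$$u_\star(z_t,r,t)=\int_0^1\dot z_{r+\lambda(t-r)}\,\mathrm d\lambda$$

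is continuous on the compact triangle $T=\{(r,t)\in I^2:r\le t\}$ and equals $v_\star(z_t,t)$ on its diagonal.

**(ii)** Let $L>0$ be a Lipschitz constant for $w$. The error $E=w-u_\star$ is continuous on $T$ and zero on the diagonal. Choose $(r,t)\in T$ attaining

$$m=\max_{(r,t)\in T}\ e^{-L(t-r)/2}\,\|E(r,t)\|.$$

Suppose $m>0$. Then $\tau=t-r>0$, and $\|E\|\le me^{L\tau/4}$ on each half of $[r,t]$. Lemma 1 with $\xi=\frac12$ and $\mathcal R[w]=0$ gives

$$m\,e^{L\tau/2}=\|E(r,t)\|\le\Big(\frac12+\frac12+\frac{L\tau}4\Big)\,m\,e^{L\tau/4}<m\,e^{L\tau/2},$$

a contradiction. So $m=0$.

**(iii)** Take as the path the local backward flow line of $a$ through $(z_t,t)$. It is $C^3$, and $C^4$ if $a\in C^3$. Its first three derivatives are $a$, $\mathrm D_ta$ and $\mathrm D_t^2a$ along the path. Taylor's theorem at the right endpoint gives

$$\frac{z_t-z_r}{\tau}=a-\frac\tau2\,\mathrm D_ta+\begin{cases}\mathcal O(\tau^2),&a\in C^2,\\[2pt] \frac{\tau^2}6\,\mathrm D_t^2a+\mathcal O(\tau^3),&a\in C^3.\end{cases}\tag{8}$$

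For $a=v_\star$, this is the Taylor expansion of $u_\star$. Subtracting (8) from $a+\tau b$ yields

$$E(r,t)=\tau^p\,c(z_t,t)+\mathcal O(\tau^{p+1})$$

in each of two cases:

- always, with $p=1$ and $c=b+\frac12\mathrm D_ta$;
- when $a\in C^3$ and $b\equiv-\frac12\mathrm D_ta$, with $p=2$ and $c=-\frac16\mathrm D_t^2a$.

The same expansion holds on $[s,t]$ and $[r,s]$, whose lengths are $\xi\tau$ and $(1-\xi)\tau$. In both cases $c\in C^1$, so $c(z_s,s)=c(z_t,t)+\mathcal O(\tau)$. Also $\rho=\mathcal O(\tau^{p+1})$ by (5). Thus (4) reads

$$\mathcal R[w]=\big[1-\xi^{p+1}-(1-\xi)^{p+1}\big]\,\tau^{p+1}\,c(z_t,t)+\mathcal O(\tau^{p+2}).$$

The bracket is $2\xi(1-\xi)$ for $p=1$ and $3\xi(1-\xi)$ for $p=2$. This proves (6) and (7). The assertions about $b$ follow from (6), since $\xi(1-\xi)>0$.

For starting points in a compact set and all sufficiently small $\tau$, the paths and the points $\hat z_s$ stay in one closed ball. All derivatives used above are bounded there. This supplies the Lipschitz constant in (5) and makes the remainders uniform. □

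*Remark 1 (The argument is quantitative).* In (ii), suppose only that the boundary condition holds to within $\epsilon$ and that the midpoint residual has norm at most $\delta\tau^2$. Then

$$\|w-u_\star\|\le e^{L\tau/2}(\epsilon+2\delta\tau)$$

along the segment. To see this, let $m$ be the maximum of $e^{-L\tau/2}\|E\|-2\delta\tau$ on $T$. If $m>\epsilon$, a maximizer has $\tau>0$, and Lemma 1 gives the contradiction

$$e^{L\tau/2}(m+2\delta\tau)\le(1+L\tau/4)\,e^{L\tau/4}(m+\delta\tau)+\delta\tau<e^{L\tau/2}(m+2\delta\tau).$$

Espinosa-Dice et al. (2025) and Wei (2026) give related bounds in Wasserstein and total variation distance, respectively.

### A.3 Theorem 1 (Sampler error)

*Proof.* Let $E$ be the chord error of the field $u_\star$ along the sampler's iterates, and put $\eta=\epsilon+Ch^2$. On a single step, $E(s-h,s)=(u_\star-w_\theta)(z_s,s-h,s)$. Taylor's theorem along the flow segment from $z_s$ gives $\|u_\star-(v_\star-\frac h2\mathrm D_tv_\star)\|\le Ch^2$ on that step. Hence $\|E(s-h,s)\|\le\eta$.

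For a grid time $0<s<1$, apply Lemma 1 to the times $s-h<s<1$. The residual vanishes by Proposition 1 (i). The intermediate point is $\hat z_s=\tilde z_s$, which lies in the stated region, and $(1-\xi)\tau=h$. Therefore

$$\|E(s-h,1)\|\le(1+Lh)\max\{\|E(s,1)\|,\ \eta\}.$$

Starting from $\|E(1-h,1)\|\le\eta$, we obtain $\|E(0,1)\|\le(1+Lh)^{K-1}\eta\le e^L\eta$. Finally, $E(0,1)=(z_1-\tilde z_0)-(z_1-z_0)=z_0-\tilde z_0$. □
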